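\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\mathsf{smCE}}
\newcommand{\pg}{\mathsf{pGap}}
\newcommand{\proj}{\mathsf{proj}}
\newcommand{\smax}{\mathsf{softmax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{How Many Neurons Does a Proper Loss Need to Yield Calibration?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\l asiok, Gopalan, Hu and Nakkiran proved that a binary predictor has smooth calibration error at most $\eps$ if no Lipschitz update to its predictions lowers its squared loss by more than $\eps^2$. This hypothesis ranges over an infinite-dimensional family, which no network of fixed size can express. How much of the family is needed? We show that two ReLU neurons suffice, at the cost of a factor $2$ in the calibration error, and that one neuron does not. With $m$ neurons the cost is $1+\Theta(1/m)$, so the original theorem is a limiting case. Two neurons also suffice for every strictly proper loss, with no smoothness assumption.

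For $k\ge3$ classes we determine the tradeoff at every width $m\ge3$, up to logarithmic factors, for both the squared loss and cross-entropy. The loss reduction guaranteed by calibration error $\eps$ is $\min\{\eps^2,m\eps^{\alpha}\}$, where $\alpha=5/2$ for $k=3$ and $\alpha=k-1$ for $k\ge4$. Thus three neurons always certify calibration, but a constant number gives the quadratic rate only for binary labels.
\end{abstract}

\section{Introduction}

A predictor $f$ is calibrated if $\E[y\mid f(x)]=f(x)$. Training by loss minimization does not ask for this property, yet large neural networks often come close to having it. \citet{when} explained this through local optimality. They defined the post-processing gap $\pg(f)$ as the largest reduction in squared loss available from a $1$-Lipschitz update to the predictions, and proved
\begin{equation}\label{eq:old}
\sm(f)^2\le\pg(f)\le2\,\sm(f).
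\end{equation}
Here $\sm$ is the smooth calibration error \citep{kf,utc}. The intended reading is that a well-trained network cannot be improved by a small extension, and must therefore be calibrated.

\paragraph{The Size of the Post-processing.}
Inequality \eqref{eq:old} does not say that the extension is small. Its proof builds the update from the Lipschitz function that witnesses miscalibration. Approximating that function with $m$ neurons costs an additive $O(1/m)$ in the calibration error, so at a fixed size the guarantee does not tend to zero with the gap. With more classes the approximation cost is much larger.

Later work leaves this issue in place. \citet{tokens} extend the equivalence to many classes, again matching the family of updates to the family of tests. \citet{gstt} study structured post-processings, and characterize the gain over all bounded proper losses by threshold tests. If discontinuous updates are allowed, a very small family does certify binary calibration: interval tests dominate Lipschitz tests \citep[Proposition 2.2]{cutoff}, so a step update gains $\Omega(\sm^2)$. But optimality against steps is not necessary for smooth calibration. For a uniform label $y$, the prediction $1/2+\eps(2y-1)$ has $\sm\le\eps$, while a step gains almost $1/4$.

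This leads to our question: {\bf How many neurons must a Lipschitz update have for local optimality to characterize calibration, and at what rate?}

\subsection{Our Contributions}

We keep the calibration measure and the Lipschitz constraint of \eqref{eq:old}, and restrict the update to one hidden layer of $m$ ReLU neurons. Call the resulting gap $\pg_m$. For binary labels we prove
\[
\frac{n}{n+3}\,\sm(f)^2\le\pg_{2n}(f)\le\pg(f)\qquad(n\ge1).
\]
The case $n=1$ replaces all Lipschitz updates by a single ramp and a bias. Letting $n\to\infty$ recovers the lower bound in \eqref{eq:old}, including its optimal constant. We also remove the smoothness assumption that \citet{when} place on general proper losses.

For more classes, the table gives the worst-case value of $\pg_m$ among predictors with $\sm\ge\eps$. The last two rows hold up to logarithmic factors and constants depending on $k$.
\begin{center}
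\begin{tabular}{lll}
\hline
Classes & Guaranteed loss reduction & Width needed to gain $\Omega(\eps^2)$\\
\hline
$k=2$, $m\ge2$ & $\eps^2$ & exactly $2$\\
$k=3$, $m\ge3$ & $\min\{\eps^2,\,m\eps^{5/2}\}$ & $\eps^{-1/2}$\\
$k\ge4$, $m\ge3$ & $\min\{\eps^2,\,m\eps^{k-1}\}$ & $\eps^{-(k-3)}$\\
\hline
\end{tabular}
\end{center}

The proofs rest on the fact that an update need not approximate the witness in order to lower the loss. It is enough to draw a small random network whose mean is close to a small multiple of the witness. The work lies in controlling the variance and the Lipschitz constant together.

{\bf Implications.} The guarantee of \citet{when} for regularized loss minimization assumes closure under all Lipschitz post-processings. Ours assumes closure under adding a constant number of neurons, and so applies to finite ReLU networks.

{\bf Organization.} Section~\ref{sec:overview} states the results. Sections~\ref{sec:sq}, \ref{sec:proper} and~\ref{sec:multi} treat the binary squared loss, other proper losses and many classes. Section~\ref{sec:alg} gives the consequence for optimization. Appendix~\ref{sec:related} discusses related work and the origins of our tools, and Appendix~\ref{sec:tight} contains the matching examples.

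\section{Overview}\label{sec:overview}

We fix a distribution of $(x,y)$ and omit it from the notation. Vector norms are Euclidean, $u_+=\max\{u,0\}$, and $\proj$ is the projection onto the set of valid predictions.

\begin{definition}[Updates]
A function is \emph{admissible} on a set if it is $1$-Lipschitz and has norm at most $1$ there. It has \emph{width $m$} if it can be written as
\[
\xi(z)=a_0+\sum_{i=1}^m a_i\,(\ip{w_i}{z}-b_i)_+ .
\]
The coefficients $a_i$ are scalars or vectors, and may be zero.
\end{definition}

\paragraph{Squared loss.} Let $y\in\{0,1\}$ and $f=f(x)\in[0,1]$.

\begin{definition}[Smooth calibration and the width-$m$ gap]\label{def:gap}
Set
\[
\sm(f)=\sup_\eta\E[(y-f)\eta(f)],\qquad
\pg_m(f)=\E(y-f)^2-\inf_\xi\E\big(y-\proj(f+\xi(f))\big)^2,
\]
where $\eta$ and $\xi$ are admissible on $[0,1]$ and $\xi$ has width $m$.
\end{definition}

The supremum is attained, by the Arzel\`a--Ascoli theorem. The gap $\pg$ in \eqref{eq:old} allows every $\kappa:[0,1]\to[0,1]$ for which $\kappa(v)-v$ is $1$-Lipschitz. Our post-processings are of this kind, because
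\begin{equation}\label{eq:clip}
\proj(v+\xi(v))-v=\min\{\max\{\xi(v),-v\},1-v\}.
\end{equation}

\begin{theorem}\label{thm:sq}
For every binary predictor $f$, every distribution and every integer $n\ge1$,
\[
\frac n{n+3}\,\sm(f)^2\le\pg_{2n}(f)\le\pg(f)\le2\,\sm(f).
\]
\end{theorem}

Lemma~\ref{lem:bintight} shows that the best constant on the left is $1-\Theta(1/n)$, and that $\pg_1$ can be as small as $O(\sm^4)$.

\paragraph{General proper losses.}
We use the dual form of a proper loss $\ell$ on $(0,1)$, following \citet{when}. With $t=\ell(0,v)-\ell(1,v)$, one has $\ell(y,v)=\psi(t)-yt$, where $\psi$ is the convex conjugate of the negative Bayes risk. If $\ell$ is strictly proper, the negative Bayes risk is strictly convex. Then $\psi$ is differentiable and $\psi'(t)=v$. In particular,
\begin{equation}\label{eq:psi}
\psi'\text{ is continuous and nondecreasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$.}
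\end{equation}
For a dual predictor $g=g(x)\in\R$ and $\lambda>0$, let $\pg_m^{\psi,\lambda}(g)$ be the supremum of the reduction in $\E[\psi(g)-yg]$ over post-processings $t\mapsto t+u(t)$, where $u$ has width $m$, is $1$-Lipschitz and satisfies $|u|\le1/\lambda$. This is the dual gap of \citet{when} restricted to width $m$. For $0<\eps<1$, define
\[
\mu(\eps)=\inf\{t'-t:\ \psi'(t')-\psi'(t)\ge\eps\}.
\]
By \eqref{eq:psi}, $\psi'$ is uniformly continuous, so $\mu(\eps)>0$. Also $\mu(\eps)\to0$ as $\eps\to0$.

\begin{theorem}\label{thm:proper}
Assume \eqref{eq:psi}. Let $f=\psi'(g)$ and $\eps=\sm(f)>0$.
\begin{enumerate}
\item If $\psi'$ is $\lambda$-Lipschitz, then $\lambda\,\pg_{2n}^{\psi,\lambda}(g)\ge\frac n{n+3}\cdot\frac{\eps^2}2$ for every $n\ge1$.
\item In general, $\pg_2^{\psi,\lambda}(g)\ge\frac\eps4\min\{1/\lambda,\ \mu(\eps/7)\}$ for every $\lambda>0$.
\end{enumerate}
On the other hand, for each $\eps\in(0,1)$ there are a distribution and a predictor with $\sm=\eps$ for which no post-processing gains more than $2\eps\mu(\eps)$.
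\end{theorem}

As $n\to\infty$, part 1 recovers the bound on $\sm(f)$ that \citet{when} prove for smooth $\psi$. Part 2 shows that for small $\eps$, two neurons have the same worst-case guarantee as arbitrary post-processing, up to a constant rescaling of $\eps$.

\paragraph{Many classes.}
Now let $y\in\{e_1,\dots,e_k\}$ and let $f$ take values in the simplex $\Delta_k$. Definition~\ref{def:gap} extends by using $\ip{y-f}{\eta(f)}$, the loss $\|y-f\|^2$, and admissible maps $\Delta_k\to\R^k$. For cross-entropy, $f=\smax(g)$ for logits $g\in\R^k$. In that case $\pg_m$ is the supremum of the reduction in $\E[\log\sum_i e^{g_i}-\ip yg]$ under $g\mapsto g+\xi(g)$, where $\xi$ has width $m$ and is admissible on $\R^k$.

For either loss, let $\Gamma_m(\eps)$ be the infimum of $\pg_m$ over all distributions and predictors with $\sm(f)\ge\eps$.

\begin{theorem}\label{thm:multi}
Let $k\ge3$ and $\alpha=\max\{(k+2)/2,\ k-1\}$. There are $c,C>0$, depending only on $k$, such that for the squared loss, all $m\ge3$ and all $0<\eps\le c$,
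\[
c\min\Big\{\eps^2,\ \frac{m\eps^\alpha}{\log m}\Big\}
\le\Gamma_m(\eps)\le
C\min\big\{\eps^2,\ m\eps^\alpha\log(1/\eps)\big\}.
\]
The same bounds hold for cross-entropy, with $\eps$ replaced by $\eps/\log(1/\eps)$ in the leftmost expression.
\end{theorem}

For the squared loss, $\proj(v+\xi(v))-v$ is $3$-Lipschitz and bounded by $1$. Expanding the square therefore gives $\pg_m\le6\,\sm$. Hence $\pg_3$ and $\sm$ are polynomially equivalent for every fixed $k$, and the exponent in $\sm=O_k(\pg_3^{1/\alpha})$ is optimal.

\section{Calibration from Ramps for the Squared Loss}\label{sec:sq}

Given a random input $Z$, a residual $R\in[-1,1]$ and a scalar function $\xi$, write
\[
G(\xi)=\E R^2-\E(R-\xi(Z))^2=2\,\E[R\,\xi(Z)]-\E\,\xi(Z)^2 .
\]
A \emph{ramp} is a continuous function on $\R$ that is zero to the left of a bounded interval, affine on it, and constant to its right. It has width $2$.

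\begin{lemma}\label{lem:ramp}
Let $\phi$ be admissible on $\R$ with total variation at most $1$, and let $\eps=\E[R\,\phi(Z)]>0$. For every $n\ge1$ there is a function $\xi$ of width $2n$, admissible on $\R$, with $G(\xi)\ge n\eps^2/(n+3)$.
\end{lemma}

\begin{proof}
Put $\beta=n\eps/(n+3)<1$, $N=\lfloor n/\beta\rfloor\ge n$ and $w=1/(N+2)\le\beta/n$. By continuity, there are points $z_0<\dots<z_N$ that cut $\R$ into $N+2$ intervals, on each of which $\phi$ has variation at most $w$. Let $\rho_a$ be the ramp on $[z_{a-1},z_a]$ with final value $\phi(z_a)-\phi(z_{a-1})$. It is $1$-Lipschitz and bounded by $w$. The interpolant satisfies
\begin{equation}\label{eq:interp}
\tilde\phi:=\phi(z_0)+\sum_{a=1}^N\rho_a,\qquad|\tilde\phi|\le1,\qquad|\tilde\phi-\phi|\le w .
\end{equation}
Draw a uniformly random $n$-element set $A\subseteq\{1,\dots,N\}$ and let
\[
\xi=\beta\phi(z_0)+\frac{\beta N}n\sum_{a\in A}\rho_a .
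\]
The ramps vary on intervals with disjoint interiors and $\beta N/n\le1$, so $\xi$ is always $1$-Lipschitz. At each $z$ its mean is $\beta\tilde\phi(z)$. Sampling without replacement has no more variance than sampling with replacement, so its variance is at most $nw^2\le\beta^2/n$. Therefore
\[
\E_AG(\xi)\ge2\beta\Big(\eps-\frac\beta n\Big)-\beta^2-\frac{\beta^2}n
=2\beta\eps-\frac{n+3}n\beta^2=\frac{n\eps^2}{n+3}.
\]
Fix a set $A$ that achieves this bound, and clip $\xi$ to $[-1,1]$. Since $|R|\le1$, clipping does not decrease $G$. It replaces each ramp by a possibly shorter ramp, so the width remains $2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
The second inequality follows from \eqref{eq:clip}, and the third is part of \eqref{eq:old}. For the first, assume $\sm(f)>0$ and let $\eta$ attain it. Apply Lemma~\ref{lem:ramp} with $Z=f$, $R=y-f$ and $\phi=\eta\circ\proj$. The update $\xi$ gains $G(\xi)$, and projecting onto $[0,1]$ cannot increase the loss.
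\end{proof}

\section{Generalization to Every Strictly Proper Loss}\label{sec:proper}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Let $R=y-f$ and let $\eta$ attain $\sm(f)$. An update $u$ gains
\begin{equation}\label{eq:dual}
\E[R\,u(g)]-\E\int_0^{u(g)}\big(\psi'(g+t)-\psi'(g)\big)\,dt .
\end{equation}
For part 1, apply Lemma~\ref{lem:ramp} to $Z=\lambda g$ and $\phi(z)=\eta(\psi'(z/\lambda))$. This function is admissible, and it has variation at most $1$ by \eqref{eq:psi}. Take $u(t)=\xi(\lambda t)/\lambda$. The integral in \eqref{eq:dual} is at most $\lambda u(g)^2/2$, so the gain is at least $G(\xi)/(2\lambda)$.

For part 2, let $N+2=\lceil6/\eps\rceil$, so that $w=1/(N+2)$ lies in $[\eps/7,\eps/6]$. Let $s=\min\{1/\lambda,\mu(\eps/7)\}$, and choose $z_a$ with $\psi'(z_a)=(a+1)w$ for $0\le a\le N$. By the definition of $\mu$, we have $z_a-z_{a-1}\ge s$, and $\psi'$ changes by at most $w$ on any interval of length $s$.

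Interpolate $\phi=\eta\circ\psi'$ at these points, so that \eqref{eq:interp} holds. The interpolant is the average of the $N$ functions $\phi_a=\phi(z_0)+N\rho_a$. Hence $\E[R\,\phi_a(g)]\ge\eps-w$ for some $a$. This $\phi_a$ is bounded by $2$ and is $(1/s)$-Lipschitz. Thus $u=s\phi_a/2$ is an allowed update with $|u|\le s$. By \eqref{eq:dual}, it gains at least $s(\eps-w)/2-sw\ge s\eps/4$.

For the last claim, choose $t<t'$ with $\psi'(t')-\psi'(t)=\eps$ and $t'-t\le2\mu(\eps)$. Let $g\equiv t$ and $\E y=\psi'(t')$. Then $\sm(f)=\eps$. The best post-processing outputs $t'$, and gains $\int_t^{t'}(\psi'(t')-\psi'(z))\,dz\le2\eps\mu(\eps)$.
\end{proof}

\section{Generalization to Many Classes}\label{sec:multi}

This section proves the lower bounds in Theorem~\ref{thm:multi}. Let $d=k-1\ge2$, so that $\alpha=\max\{(d+3)/2,d\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$. The following statement takes the place of Lemma~\ref{lem:ramp}.

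\begin{proposition}\label{prop:tent}
Let $Z\in\R^d$ and $R\in[-1,1]$ be random. Let $\phi:\R^d\to\R$ be $1$-Lipschitz and vanish outside the ball $\|z\|\le2$, and suppose $\E[R\,\phi(Z)]\ge\eps>0$. For every $n\ge1$ there is a function $\xi$ of width $3n$, admissible on $\R^d$, with
\[
G(\xi)\gtrsim\min\{\eps^2,\ n\eps^\alpha/\log(2n)\}.
\]
\end{proposition}

\subsection{A Random Tent}

Let $s_j=2^{-j}$ and
\[
\tau_j(t)=s_j^{-2}\big((t+s_j)_+-2t_++(t-s_j)_+\big).
\]
This is the triangle of integral $1$ supported on $[-s_j,s_j]$. A \emph{tent} is a scalar multiple of $z\mapsto\tau_j(\ip\theta z-b)$, where $j\ge0$ and $\theta$ is a unit vector. A tent $T$ has width $3$, and $|T|\le\|\nabla T\|$ away from its three kink hyperplanes.

\begin{lemma}\label{lem:rep}
Let $\phi$ be as in Proposition~\ref{prop:tent}, and let $h=2^{-J}$ for an integer $J\ge0$. There is a random tent $T$ whose mean $\phi_h(z)=\E T(z)$ satisfies $|\phi_h-\phi|\lesssim h$ and $|\phi_h|+\|\nabla\phi_h\|\lesssim1$. For each fixed $z$, the tent is almost surely differentiable at $z$, and
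\[
\E\,T(z)^2\lesssim h^{2-\alpha},\qquad
\E\|\nabla T(z)\|^2\lesssim h^{-\alpha},\qquad
\|\nabla T(z)\|\lesssim h^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
\emph{Representation.} Fix a smooth even function $\chi$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Define $\phi_h$ through its Fourier transform, $\hat\phi_h(\omega)=\chi(h\|\omega\|)\hat\phi(\omega)$. It is the convolution of $\phi$ with a Schwartz function of integral $1$, dilated to scale $h$. This gives the stated bounds on $\phi_h$.

Put $\chi_0=\chi$ and $\chi_j(\nu)=\chi(s_j\nu)-\chi(s_{j-1}\nu)$ for $j\ge1$. On the support of $\chi_j$ we have $|\nu|\le1/s_j$, and also $|\nu|\ge1/(4s_j)$ if $j\ge1$. There, $\hat\tau_j(\nu)=\big(\sin(s_j\nu/2)/(s_j\nu/2)\big)^2\ge1/2$. With $c_d=\frac12(2\pi)^{-d}$, define
\[
M_j(\nu)=\frac{|\nu|^{d-1}\chi_j(\nu)}{\hat\tau_j(\nu)},\qquad
F_j(\theta,b)=c_d\int_\R M_j(\nu)\,\hat\phi(\nu\theta)\,e^{i\nu b}\,d\nu .
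\]
The function $F_j$ is real because $M_j$ is real and even. Fourier inversion in polar coordinates gives
\begin{equation}\label{eq:rep}
\phi_h(z)=\sum_{j=0}^J\int_{S^{d-1}}\int_\R F_j(\theta,b)\,\tau_j(\ip\theta z-b)\,db\,d\theta .
\end{equation}

\emph{Size of the coefficients.} The multiplier $M_j$ is Lipschitz, with $|M_j|+|M_j'|\lesssim s_j^{1-d}$ almost everywhere. By Plancherel's theorem in $b$,
\[
\iint(1+b^2)F_j^2\,db\,d\theta\lesssim
s_j^{2-2d}\int_{S^{d-1}}\int_{\operatorname{supp}\chi_j}
\big(|\hat\phi|^2+\|\nabla\hat\phi\|^2\big)(\nu\theta)\,d\nu\,d\theta .
\]
For $j=0$ this is $O(1)$, since $\hat\phi$ and $\nabla\hat\phi$ are bounded. For $j\ge1$, returning to Cartesian coordinates bounds it by a constant times
\[
s_j^{1-d}\int_{\|\omega\|\ge1/(4s_j)}\big(|\hat\phi|^2+\|\nabla\hat\phi\|^2\big)\,d\omega\lesssim s_j^{3-d}.
\]
The last step uses that the gradients of $\phi(z)$ and of each $z_l\phi(z)$ have $L^2$ norm $O(1)$. The Cauchy--Schwarz inequality now gives
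\begin{equation}\label{eq:coef}
\|F_j\|_{L^1}+\|F_j\|_{L^2}\lesssim s_j^{(3-d)/2}.
\end{equation}

\emph{Sampling.} Draw $j\in\{0,\dots,J\}$ with probability $\pi_j$ proportional to $s_j^{-1/2}$, so that $1/\pi_j\lesssim(s_j/h)^{1/2}$. If $F_j=0$, put $T=0$. Otherwise draw $(\theta,b)$ from the density $q_j$ below, and put
\[
q_j=\frac{|F_j|}{2\|F_j\|_{L^1}}+\frac{F_j^2}{2\|F_j\|_{L^2}^2},\qquad
T(z)=\frac{F_j(\theta,b)}{\pi_j\,q_j(\theta,b)}\,\tau_j(\ip\theta z-b).
\]
By \eqref{eq:rep}, $\E T=\phi_h$. A fixed $z$ lies on a kink with probability zero. We have $|F_j|/q_j\le2\|F_j\|_{L^1}$ and $F_j^2/q_j\le2\|F_j\|_{L^2}^2$. Also $\int\tau_j^2\le s_j^{-1}$, $\int(\tau_j')^2=2s_j^{-3}$ and $|\tau_j'|\le s_j^{-2}$. Combining these with \eqref{eq:coef},
\begin{align*}
\E\,T(z)^2&\lesssim h^{-1/2}\sum_{j\le J}s_j^{5/2-d}\lesssim h^{2-\alpha},\\
\E\|\nabla T(z)\|^2&\lesssim h^{-1/2}\sum_{j\le J}s_j^{1/2-d}\lesssim h^{-d}\le h^{-\alpha},\\
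\|\nabla T(z)\|&\lesssim h^{-1/2}\max_{j\le J}s_j^{-d/2}=h^{-(d+1)/2}\le h^{1-\alpha}.
\end{align*}
In the first line, the sum is $O(1)$ if $d=2$, where $\alpha=5/2$. It is $O(h^{5/2-d})$ if $d\ge3$, where $\alpha=d$.
\end{proof}

\subsection{Sums of Tents}

Tents in different directions overlap, so their slopes can add up. To control this we use the following standard consequence of symmetrization and the finite-class maximal inequality \citep{blm}. Let $A_1,\dots,A_n$ be independent, uniformly bounded random functions on a countable set. Suppose that almost surely all the vectors $(A_i(z))_{i\le n}$ lie in the convex hull of at most $P$ vectors of norm at most $S$, where $P$ is fixed and $S$ may be random. Then
\begin{equation}\label{eq:sym}
\E\sup_z\Big|\sum_i\big(A_i(z)-\E A_i(z)\big)\Big|\le2\sqrt{2\log(2P)}\;\E S .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:tent}]
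Note that $\eps\le2$. Choose a dyadic $h\asymp\eps$ small enough that $h\le\eps/2$ and $|\phi_h-\phi|\le\eps/2$. Then $\E[R\,\phi_h(Z)]\ge h$. Let $T_1,\dots,T_n$ be independent copies of $T$, and set
\[
\Lambda=\log(2n),\qquad\gamma=\min\{h^2,\ nh^\alpha/\Lambda\},\qquad
\xi_i=\frac\gamma{nh}T_i,\qquad\xi=\sum_{i=1}^n\xi_i .
\]
Write $\E_T$ for expectation over the tents. By Lemma~\ref{lem:rep}, for every $z$,
\begin{gather}
\E_T\E[R\,\xi(Z)]\ge\gamma,\qquad
\E_T\,\xi(z)^2\lesssim\frac{\gamma^2}{h^2}+\frac{\gamma^2}{nh^\alpha}\lesssim\gamma,\label{eq:mom}\\
\|\nabla\xi_i(z)\|\lesssim\frac\gamma{nh^\alpha}\le\frac1\Lambda,\qquad
\sum_i\E_T\|\nabla\xi_i(z)\|^2\lesssim\frac\gamma{h^2}\cdot\frac\gamma{nh^\alpha}\le\frac1\Lambda.\label{eq:grad}
\end{gather}

Let $B(\xi)$ be the larger of $\sup|\xi|$ and the Lipschitz constant of $\xi$. We claim that $\E_TB(\xi)\lesssim1$. Almost surely no rational point lies on a kink, and it suffices to take suprema over $\mathbb Q^d$. The $3n$ kink hyperplanes cut $\R^d$ into at most $P=(3n+1)^d$ open cells, and all the gradients are constant on each cell.

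Let $U=\sup_z\sum_i\|\nabla\xi_i(z)\|^2$. Apply \eqref{eq:sym} to $A_i=\|\nabla\xi_i\|^2$. By \eqref{eq:grad} we may take $S\lesssim\sqrt U/\Lambda$, and we obtain
\[
\E_TU\lesssim1/\Lambda+\sqrt{\E_TU/\Lambda},\qquad\text{hence}\qquad\E_TU\lesssim1/\Lambda .
\]
Next apply \eqref{eq:sym} to each partial derivative $A_i=\partial_l\xi_i$, with $S=\sqrt U$. Dominated convergence gives $\E_T\nabla\xi=(\gamma/h)\nabla\phi_h$, so
\[
\E_T\sup_z\|\nabla\xi(z)\|\lesssim\gamma/h+\sqrt{\Lambda\,\E_TU}\lesssim1 .
\]
The same choices of $P$ and $S$ work for $A_i=\xi_i$. To see this, restrict $z$ to the span of the tent directions, which loses no values. Each closed cell is then a polyhedron containing no line. The map $z\mapsto(\xi_i(z))_i$ is affine and bounded on the cell, so its values are convex combinations of its values at vertices. There are at most $P$ vertices in all. Moreover $\sum_i\xi_i(z)^2\le U$ everywhere, by $|\xi_i|\le\|\nabla\xi_i\|$ and continuity. Thus $\E_T\sup|\xi|\lesssim1$, and the claim follows.

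It remains to choose one realization. Put $Q(\xi)=B(\xi)+\sqrt{\E\,\xi(Z)^2/\gamma}$. By the claim and \eqref{eq:mom}, there is $c_0\in(0,1)$, depending only on $d$, with $c_0\,\E_TQ(\xi)\le1/2$. By \eqref{eq:mom} again, some realization satisfies
\[
\E[R\,\xi(Z)]>c_0\gamma\,Q(\xi).
\]
This realization is nonzero, and both sides are positively homogeneous in $\xi$. Rescale it so that $Q(\xi)=c_0$. Then $\xi$ is admissible, $\E[R\,\xi(Z)]\ge c_0^2\gamma$ and $\E\,\xi(Z)^2\le c_0^2\gamma$. Hence $G(\xi)\ge c_0^2\gamma$.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:multi}}

Let $\sm(f)\ge\eps$, with $\eps$ small in terms of $k$, and let $n=\lfloor m/3\rfloor$. After relabeling the classes, the last coordinate of an optimal witness $\eta$ satisfies $\E[R\,\eta_k(f)]\ge\eps/k$, where $R=y_k-f_k$. We update only this coordinate.

\paragraph{Squared loss.}
Identify the affine hull of $\Delta_k$ isometrically with $\R^d$, with the barycenter at the origin. Then $\Delta_k$ lies in the unit ball. Extend $\eta_k$ to a $1$-Lipschitz function on $\R^d$, and clip its value at $z$ to absolute value at most $(2-\|z\|)_+$. The result is $1$-Lipschitz and agrees with $\eta_k$ on $\Delta_k$. Apply Proposition~\ref{prop:tent} to it with $Z=f$. The update $\xi e_k$ gains $G(\xi)$, and projection cannot increase the loss.

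\paragraph{Cross-entropy.}
Here the neurons read unbounded logits, so we must first reduce to a compactly supported witness. Let $Z_j=g_j-g_k$ for $j\le d$. The linear map $g\mapsto Z$ has norm $\sqrt k$. The second derivative of the loss in the last logit is at most $1/4$, so adding $\xi(Z)$ to that logit gains at least $G(\xi)/2$. Put $L=2\log(1/\eps)$ and $c_1=1/(4dk(3^d+1))$.

First suppose that $\Pr[y_k=1,\ Z_j>L]\ge c_1\eps$ for some $j$. Let $\rho$ be the ramp that rises from $0$ to $1$ on $[L-1,L]$. Where $\rho(Z_j)>0$, we have $f_k\le e^{1-L}\le3\eps^2$. Thus $\E[R\,\rho(Z_j)]\ge c_1\eps/2$. The update $(c_1\eps/2)\rho(Z_j)$ is admissible as a function of $g$, and it has $G\ge c_1^2\eps^2/4$, which suffices.

Otherwise the event $\mathcal E=\{\max_jZ_j>L\}$ satisfies
\begin{equation}\label{eq:tail}
\E[|R|\mathbf 1_{\mathcal E}]\le dc_1\eps+\eps^2 .
\end{equation}
The function $\phi(z)=\eta_k(\smax(z,0))$ is admissible. For $A\subseteq[d]$, let $z^A$ have coordinates $\max\{z_j,-L\}$ for $j\in A$, and $-L$ for $j\notin A$. Define
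\[
\phi_I(z)=\sum_{A\subseteq I}(-1)^{|I\setminus A|}\phi(z^A)\qquad(I\subseteq[d]).
\]
The function $\phi_I$ depends only on the coordinates in $I$, is bounded by $2^{|I|}$, and vanishes if $z_j\le-L$ for some $j\in I$. By inclusion--exclusion, $\sum_I\phi_I(z)=\phi(z^{[d]})$. This is within $2d\eps^2$ of $\phi(z)$, because $\|\partial_j\smax(z,0)\|\le2e^{z_j}$.

Let $\Pi_I$ set the coordinates outside $I$ to zero, and let
\[
\Phi_I(z)=\phi_I(z)\prod_{j=1}^d\min\{1,(L+1-|z_j|)_+\}.
\]
Outside $\mathcal E$ we have $\Phi_I(\Pi_IZ)=\phi_I(Z)$: either both sides vanish, or all the cutoff factors equal $1$. Everywhere, $\sum_I|\Phi_I(\Pi_IZ)|\le3^d$. By \eqref{eq:tail},
\[
\sum_I\E[R\,\Phi_I(\Pi_IZ)]\ge\frac\eps k-2d\eps^2-(3^d+1)(dc_1\eps+\eps^2)\ge\frac\eps{2k}.
\]
Fix a set $I$ whose term is at least $\eps/(2^{d+1}k)$. The function $\Phi_I$ is $C_1$-Lipschitz for some $C_1\lesssim1$, and is supported in the ball of radius $r=\sqrt d\,(L+1)\ge\sqrt k$. Apply Proposition~\ref{prop:tent} to the input $\Pi_IZ/r$ and the function $z\mapsto\Phi_I(rz)/(C_1r)$. Their correlation with $R$ is $\gtrsim\eps/L$. The resulting update $\xi(\Pi_IZ/r)e_k$ is admissible as a function of $g$, and has the required gain. \qed

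\section{Optimization Algorithms and Regularization}\label{sec:alg}

The regularization argument of \citet{when} now needs closure only under updates of constant width.

\begin{corollary}
Let $m=2$ for binary labels and $m=3$ otherwise. Let $\mathcal F$ be closed under the post-processings $\kappa$ that define the squared-loss gap $\pg_m$, and suppose $\mathsf{size}(\kappa\circ f)\le\mathsf{size}(f)+1$ for all of them. If $f^*$ minimizes the expected squared loss plus $\lambda\,\mathsf{size}(f)$ over $\mathcal F$, then $\sm(f^*)\le2\sqrt\lambda$ for binary labels, and $\sm(f^*)=O_k(\lambda^{1/\alpha})$ for $k\ge3$.
\end{corollary}

\begin{proof}
Comparing $f^*$ with $\kappa\circ f^*$ gives $\pg_m(f^*)\le\lambda$. Apply Theorem~\ref{thm:sq}, or Theorem~\ref{thm:multi} with $\eps=\min\{c,\sm(f^*)\}$.
\end{proof}

For example, take ReLU networks with skip connections and outputs in $[0,1]$. Since $\proj(t)=t_+-(t-1)_+$, each post-processing adds four neurons, and $\mathsf{size}$ may be a quarter of the number of neurons. These networks are piecewise linear, so in general they are not closed under all Lipschitz post-processings.

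\section{Conclusion}

Local optimality against two or three neurons already certifies smooth calibration. For binary labels, this costs only a constant factor compared with optimality against all Lipschitz updates. With more classes, the rate is governed by the width and the exponent $\max\{(k+2)/2,k-1\}$.

{\bf Limitations.} The multiclass bounds leave logarithmic gaps, and we have not optimized their dependence on $k$. Theorem~\ref{thm:proper} controls the standard smooth calibration error, rather than the dual error of \citet{when}. Our results concern the population loss and the existence of a good update. They do not show that gradient descent finds it.

\appendix
\section{Additional Related Works}\label{sec:related}

\paragraph{Calibration from Loss Minimization.}
\citet{multi} obtain multicalibration against small networks from loss minimization over larger ones. Our guarantee is against all Lipschitz tests, including those that the update cannot represent. \citet{fn} and \citet{ff} bound the smooth calibration error of particular training methods. For binary cross-entropy, \citet{smece} show that the unrestricted dual gap is $O(\sqrt{\sm})$. Together with Theorem~\ref{thm:proper}, this makes the two-neuron dual gap polynomially equivalent to $\sm$.

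\paragraph{Tests along Projections.}
\citet{ghr} study multiclass calibration against Lipschitz ridge functions, and show that auditing full smooth calibration needs exponentially many samples in $k$. For probability measures, \citet{gan} compare neural and Lipschitz tests, and \citet{nws} give nearly sharp comparisons of sliced and ordinary Wasserstein distances. Those comparisons concern correlation alone. The gain of an update also involves its second moment, which is the source of the exponent $k-1$ here.

\paragraph{Techniques.}
Sampling a small network from an integral representation is Maurey's method, as used by \citet{barron}. Formula \eqref{eq:rep} is a dyadic form of Radon inversion. Estimates like \eqref{eq:coef}, and the exponent $(d+3)/2$, are familiar from approximation by shallow networks \citep{bach,msx}. Assigning independent signs to grid cells and counting the cells that a line crosses is a classical construction in discrepancy theory \citep{mat}. The exponential moment bound in Appendix~\ref{sec:multitight} is the offset Rademacher inequality of \citet{offset}.

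\section{Tight Examples}\label{sec:tight}

The examples are built from \emph{blocks}. A block consists of four collinear points with spacing $h$ and signs $(+,-,-,+)$. The signed sum of a function over a block is zero if the function is affine there. If the function is $L$-Lipschitz, the sum is at most $2Lh$ in absolute value.

\subsection{Binary Labels}

\begin{lemma}\label{lem:bintight}
There are absolute constants $c,C>0$ with the following properties. For every $m\ge1$, there is an example with $\sm>0$ and $\pg_m\le(1-c/m)\,\sm^2$. There are also examples with arbitrarily small $\sm>0$ and $\pg_1\le C\,\sm^4$.
\end{lemma}

\begin{proof}
Let $\delta=1/100$ and $h=\delta/(4N)$. Give mass $1/(8N)$ to each prediction $1/2+ih$ with $0\le i<4N$, and group these points into $N$ consecutive blocks with signs $\sigma$. Give mass $1/4$ and $\sigma=0$ to each of the two anchors $1/2-\delta$ and $1/2+2\delta$. For a parameter $0\le b\le\delta$, let $\E[y\mid f]=f+b+\sigma(f)/4$.

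The test that equals $1-h$ at the negative points and $1$ at the others extends to an admissible function. It gives
\[
\sm(f)\ge b+\tfrac h4(\tfrac14-b)\ge b+h/17 .
\]
For an $L$-Lipschitz function $\xi$, each block contributes at most $2Lh/(8N)=100Lh^2$ to $|\E[\sigma\xi]|$. In particular, $\sm(f)\le b+h/16$.

Suppose the projection in $\kappa(v)=\proj(v+\xi(v))$ is active at a support point. By \eqref{eq:clip}, $|\kappa(v)-v|\ge0.45$ on the whole support. The gain is then at most $2\,\sm(f)-0.45^2<0$. Otherwise the gain is
\[
2b\,\E\xi-\E\xi^2+\tfrac12\E[\sigma\xi].
\]
A function of width $m$ fails to be affine on at most $m$ blocks, so $\pg_m\le b^2+50mh^2$. Take $b=1700mh$, with $N$ large enough that $b\le\delta$. Then $\sm^2\ge b^2+200mh^2$, which proves the first claim.

For the second, take $b=0$ and a single neuron whose nonzero slope is $a$. If its kink is outside $[1/2,1/2+\delta]$, it gains nothing. Otherwise its values at the anchors differ by at least $|a|\delta$, so $\E\xi^2\ge a^2\delta^2/8$. The gain is at most $50|a|h^2-a^2\delta^2/8=O(h^4)$.
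\end{proof}

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:multi}}\label{sec:multitight}

Identify the subspace $H=\{v\in\R^k:\sum_iv_i=0\}$ isometrically with $\R^d$. Fix a unit vector $u\in H$, and let $v_0$ be the barycenter of $\Delta_k$. The constant prediction $v_0$ with $\E y=v_0+\eps u$ has $\sm=\eps$. Its excess over the best constant prediction is $\eps^2$ for the squared loss and at most $k\eps^2$ for cross-entropy. Hence $\Gamma_m(\eps)\lesssim\eps^2$. It remains to prove the bound involving $m$.

\paragraph{The construction.}
Fix a small $\delta>0$ depending only on $k$. Divide the cube $W=[0,\delta]^d$ into $N=(\delta/4h)^d\ge2$ cubes of side $4h$. Center a block in each, parallel to the first axis, and multiply its signs by an independent uniform $\sigma_a\in\{\pm1\}$. Write $\sigma(z)$ for the resulting sign of a point, and let $Z$ be uniform on the $4N$ points.

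For the squared loss, put $f=v_0+Z$. For cross-entropy, put $g=Z$. When $\delta$ is small, all coordinates of $f$ are at least $1/(2k)$, and $Z\mapsto f$ is bi-Lipschitz on $W$. We may therefore set
\[
\E[y\mid Z]=f+\frac{\sigma(Z)}{2k}\,u .
\]
Distinct predictions are $\gtrsim h$ apart. So a small constant multiple of $h\sigma u$ extends to an admissible test, and $\sm(f)\gtrsim h$ for every choice of signs. Choose $h\asymp\eps$ so that $\sm(f)\ge\eps$.

\paragraph{Reduction to a scalar function.}
Projecting an update $\xi$ onto $H$ preserves its width, its admissibility and the resulting predictions. So assume that $\xi$ takes values in $H$, and regard $\zeta=\ip u\xi$ as a function of $Z$. We claim that any positive gain is
\begin{equation}\label{eq:scalar}
\lesssim\E[\sigma\zeta]-c_2\,\E\zeta^2,
\end{equation}
where $c_2>0$ depends only on $k$. For cross-entropy, this follows from Taylor's formula: the Hessian of $\log\sum_ie^{t_i}$ is uniformly positive definite on $H$ for $\|t\|\le2$.

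For the squared loss, any post-processing $\kappa$ gains exactly
\begin{equation}\label{eq:exact}
\tfrac1k\,\E\big[\sigma\ip u{\kappa(f)-f}\big]-\E\|\kappa(f)-f\|^2 .
\end{equation}
This gives \eqref{eq:scalar} if the projection is inactive on the support. If it is active at a support point, then $\kappa$ sends that point to the relative boundary of $\Delta_k$, at distance at least $1/k$ from $v_0$. Since $\kappa$ is $2$-Lipschitz, $\|\kappa(f)-f\|\ge1/k-3\delta\sqrt d$ on the whole support. The first term of \eqref{eq:exact} is $O(h)$ by the block structure. For small $\delta$ the gain is therefore negative, and the claim holds.

\paragraph{Three classes.}
Here $d=2$. After merging neurons that have the same kink line, we can write $\zeta$ on $W$ as an affine function plus at most $m$ terms $a_i(\ip{\theta_i}z-b_i)_+$. The $\theta_i$ are unit vectors, and the kink lines are distinct and meet $W$. The gradient of $\zeta$ jumps by $a_i\theta_i$ across the $i$th line. Since $\zeta$ is $1$-Lipschitz in a neighborhood of $W$, we have $|a_i|\le2$. Thus
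\[
\E[\sigma\zeta]\le2m\sup_{\|\theta\|=1,\ |b|\le1}|D(\theta,b)|,\qquad
D(\theta,b)=\E\big[\sigma(Z)(\ip\theta Z-b)_+\big].
\]
A fixed line meets $O(1/h)$ of the squares, and only these contribute to $D(\theta,b)$. Each contributes an independent sign times a number of size $O(h/N)=O(h^3)$. So $D(\theta,b)$ is sub-Gaussian with variance proxy $O(h^5)$. It is also $O(1)$-Lipschitz in $(\theta,b)$. A union bound over an $h^3$-net of size $O(h^{-6})$ gives signs for which $\sup|D|\lesssim h^{5/2}\sqrt{\log(1/h)}$. By \eqref{eq:scalar},
\[
\Gamma_m(\eps)\lesssim m\eps^{5/2}\sqrt{\log(1/\eps)} .
\]

\paragraph{Four or more classes.}
Consider any family of functions from the $4N$ points to $[-2,2]$, independent of the signs, that has a sup-norm cover of radius $1/N$ and size $e^K$. For a fixed $\zeta$, let $t_a$ be its sum over block $a$ with signs $(+,-,-,+)$. By the Cauchy--Schwarz inequality,
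\[
4N\big(\E[\sigma\zeta]-c_2\E\zeta^2\big)\le X_\zeta:=\sum_a\sigma_at_a-\frac{c_2}4\sum_at_a^2 .
\]
Since $\cosh t\le e^{t^2/2}$, we have $\E_\sigma\exp(c_2X_\zeta/2)\le1$. By Jensen's inequality, the expected maximum of $X_\zeta$ over the cover is at most $2K/c_2$. Passing from the cover to the family costs $O(1/N)$ in \eqref{eq:scalar}. Hence some choice of signs satisfies
\begin{equation}\label{eq:cover}
\sup_\zeta\big(\E[\sigma\zeta]-c_2\E\zeta^2\big)\lesssim(K+1)/N .
\end{equation}
A neuron has $N^{O(1)}$ activation patterns on the $4N$ points. Once all $m$ patterns are fixed, the vector of values of $\zeta$ lies in a subspace of dimension at most $km+1$. The sup-norm unit ball of that subspace has a $(1/N)$-cover of size at most $(3N)^{km+1}$. So $K\lesssim m\log N$. Since $N\asymp\eps^{-(k-1)}$, we conclude that $\Gamma_m(\eps)\lesssim m\eps^{k-1}\log(1/\eps)$. \qed

\medskip
The last argument applies to any architecture, including deep ones, and needs no Lipschitz constraint.

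\begin{proposition}
Fix $k\ge3$. Let $\mathcal K$ be a family of maps $\Delta_k\to\Delta_k$ whose coordinate classes each have pseudo-dimension at most $p$, where $p\ge1$. For every sufficiently small $\eps$, there is an example with $\sm\ge\eps$ in which no member of $\mathcal K$ lowers the squared loss by more than $O_k(p\,\eps^{k-1}\log(1/\eps))$.
\end{proposition}

\begin{proof}
Use the same construction, with $\zeta=\ip u{\kappa(f)-f}$. By \eqref{eq:exact}, the bound \eqref{eq:scalar} holds. Apply Sauer's lemma to each coordinate class at the $4N$ points and $O(N)$ equally spaced thresholds. This gives a cover with $K\lesssim p\log N$, and \eqref{eq:cover} completes the proof.
\end{proof}

\end{document}
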